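# Sharp Tail Asymptotics for the Relative Error of Turing's Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Turing's formula of order $r$ estimates the total probability of the letters that occur exactly $r$ times in a sample. For a fixed distribution and a fixed order, we give an explicit approximation to both tails of the ratio of the estimator to its target. It holds uniformly for thresholds in compact subsets of $(0,\infty)$, and so covers normal, moderate and large deviations. It is exact on the logarithmic scale under the Lindeberg condition that characterizes asymptotic normality. It is exact up to a factor $1+o(1)$ under a stronger Lindeberg condition and a non-lattice condition, both of which hold under regular variation with index $\alpha\in(0,1]$. In that case we also find the large deviation rate function and the exact range in which both tails are asymptotically Gaussian. This range changes form at $\alpha=3/4$.

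**AMS subject classifications:** 62G20; 60F10

**Keywords:** large deviations; missing mass; regular variation; saddlepoint approximation; Turing's formula

## 1 Introduction

A sample of categorical data usually misses some categories and contains others only a few times. The standard estimator of the total probability of such categories is Turing's formula, published by Good [10]. We study the probability that it is wrong by a given factor.

Let $\mathcal P=(p_1,p_2,\dots)$ be a distribution on a countable alphabet, with every $p_k>0$. Let $y_{k,n}$ be the number of occurrences of the $k$th letter in a random sample of size $n$. For an integer $r\ge0$ put
$$N_{r,n}=\sum_k1_{[y_{k,n}=r]},\qquad \pi_{r,n}=\sum_kp_k1_{[y_{k,n}=r]},\qquad T_{r,n}=\frac{r+1}{n}N_{r+1,n}.$$
Then $\pi_{0,n}$ is the missing mass and $T_{r,n}$ is Turing's formula of order $r$. Its relative error is
$$R_n=\frac{T_{r,n}-\pi_{r,n}}{\pi_{r,n}},$$
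with $R_n=\infty$ if $\pi_{r,n}=0$. Throughout, $\mathcal P$ and $r$ do not depend on $n$.

No estimator of the missing mass is consistent in relative error for every distribution [16]. Turing's formula is consistent under regular variation and related conditions, and exponential concentration inequalities are available [17, 3]. These are upper bounds and do not identify the true exponent.

A second line of work concerns limit laws. Grabchak and Zhang [11] gave sufficient conditions for
$$h_nR_n\xrightarrow{d}N(0,1)\tag{1}$$
with a deterministic sequence $h_n$. Chang and Grabchak [4], extending the case $r=0$ in [19], showed that a Lindeberg condition characterizes asymptotic normality of $T_{r,n}-\pi_{r,n}$ and yields (1). The resulting confidence intervals are compared in [5]. For $r=0$, Gao [8] proved moderate deviation principles for $T_{0,n}-\pi_{0,n}$, which give Gaussian exponents on the logarithmic scale. For general sums of functions of the letter counts, see [15].

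In this paper we replace (1) by an approximation to the tail probabilities that remains valid out to relative errors of constant size. Its logarithmic form needs only the Lindeberg condition of [4]. Under stronger conditions, none of which involves regular variation, we obtain the probabilities themselves up to a factor $1+o(1)$. To our knowledge, even the exponent of $P(R_n\ge\epsilon)$ for fixed $\epsilon$ was not known for power laws. Unlike [4, 8, 19], we do not let the distribution change with $n$.

The general method is classical. We linearize a ratio as in [6], tilt as in [1], and treat the fixed sample size by conditioning Poisson counts [13] with a second tilting parameter [18]. The new step is to show that, for Turing's formula, the tilt acts like a change of the sample size by a bounded factor. This is why no exponential moment condition is needed.

Section 2 states the main results and Section 3 examines their assumptions. Section 4 treats regularly varying distributions. The remaining proofs are in Section 5.

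We use the following notation. Put $\lambda_k=np_k$, $q_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and $\Phi_j(t)=\sum_kq_j(tp_k)$, and abbreviate $\Phi=\Phi_{r+1}(n)$. By dominated convergence, $\Phi=o(n)$. We write $x_n\asymp x_n'$ if the ratio is bounded away from $0$ and $\infty$. The variable $Z$ is standard normal, and
$$\Psi(x)=e^{x^2/2}P(Z\ge x)=\mathrm E[e^{-xZ};Z\ge0],\qquad x\ge0 .$$
The function $\Psi$ is continuous, $0<\Psi\le1/2$, and $\Psi(x)\sim(x\sqrt{2\pi})^{-1}$ as $x\to\infty$.

## 2 Main Results

We first recall what is known about asymptotic normality. Let
$$m_j=\sum_k\lambda_k^jq_r(\lambda_k)=\frac{(r+j)!}{r!}\Phi_{r+j}(n),\qquad s_n^2=(r+1)m_1+m_2,\qquad h_n=\frac{m_1}{s_n}.$$
We say that **Condition L** holds if $s_n\to\infty$ and, for every $\epsilon>0$,
$$s_n^{-2}\sum_k\lambda_k^2q_r(\lambda_k)1_{[\lambda_k>\epsilon s_n]}\to0.\tag{2}$$
The next result is from [4]; see also [19] for $r=0$. Our proofs do not use it.

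**Lemma 1.** *Assume that $s_n\to\infty$. Then $n(T_{r,n}-\pi_{r,n})/s_n\xrightarrow{d}N(0,1)$ if and only if Condition L holds. In that case (1) holds and $R_n\xrightarrow{p}0$.*

We need two further conditions.

- **Condition L′:** $\Phi\to\infty$, and (2) holds with the indicator $1_{[\lambda_k>\epsilon\sqrt\Phi]}$.
- **Condition S:** $\#\{k:x\le p_k<2x\}\to\infty$ as $x\downarrow0$.

Condition L′ holds for every distribution with $\Phi/(\log n)^2\to\infty$; see Lemma 2. Condition S rules out lattice effects.

The probabilities of interest are
$$P_n(z)=\begin{cases}P(T_{r,n}\ge z\pi_{r,n}),& z\ge1,\\ P(T_{r,n}\le z\pi_{r,n}),&0<z\le1,\end{cases}$$
where either line may be used at $z=1$. To approximate them, define
$$D(\lambda;\theta,\eta)=1+(e^{(r+1)\theta}-1)\,q_{r+1}(e^\eta\lambda)+(e^{-\theta z\lambda}-1)\,q_r(e^\eta\lambda),$$
$$K(\theta,\eta)=n(e^\eta-1-\eta)+\sum_k\log D(\lambda_k;\theta,\eta).$$
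For large $n$, the function $K$ has a unique minimizer $(\hat\theta,\hat\eta)$; see Lemma 4. Put
$$H_n(z)=-K(\hat\theta,\hat\eta),\qquad\sigma^2=\frac{\partial^2K}{\partial\theta^2}(\hat\theta,\hat\eta),\qquad P_n^*(z)=e^{-H_n(z)}\,\Psi(|\hat\theta|\sigma).$$

**Theorem 1.** *Fix $\mathcal P$, an integer $r\ge0$, and $b>1$.*

1. *If Condition L holds, then*
$$\sup_{1/b\le z\le b}\left|\frac{\log P_n(z)}{\log P_n^*(z)}-1\right|\to0 .$$
*Further, $\log P_n(z_n)\sim-H_n(z_n)$ whenever $z_n\in[1/b,b]$ and $P_n(z_n)\to0$.*

2. *If Condition L′ holds, then $P_n(z)\asymp P_n^*(z)$ uniformly on $[1/b,b]$ for large $n$, and $P_n(z_n)\sim P_n^*(z_n)$ whenever $z_n\to1$.*

3. *If Conditions L′ and S hold, then*
$$\sup_{1/b\le z\le b}\left|\frac{P_n(z)}{P_n^*(z)}-1\right|\to0 .$$

*All three statements remain true if $P_n$ is defined with strict inequalities.*

**Remark 1.** By its last sentence, the theorem applies to $P(R_n\ge z-1)$ for $z\ge1$ and to $P(R_n\le z-1)$ for $z\le1$. In [11] the estimator has denominator $n-r$ rather than $n$. This only replaces $z$ by $z(1-r/n)$.

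When $m_2/m_1$ converges, as it does under the assumptions of [11], the exponent has an explicit limit.

**Corollary 1.** *Assume that $\Phi\to\infty$ and $m_2/m_1\to w\in[0,\infty)$. Then, for each fixed positive $z\ne1$,*
$$\Phi^{-1}\log P_n(z)\to-I(z)<0 .$$
*If $w=0$, then $I(z)=z\log z-z+1$. If $w>0$, then $I(z)=-\min_\theta\Lambda_z(\theta)$, where $\theta$ ranges between $0$ and $(\log z)/(r+1)$ and*
$$\Lambda_z(\theta)=\frac{(r+1)!}{\Gamma(w)}\int_0^\infty\log D(\lambda;\theta,0)\,\lambda^{w-r-2}\,\mathrm d\lambda .$$

We next determine how far into the tails (1) remains accurate. We say that **Condition B** holds if $\Phi\to\infty$ and $\Phi_{r+2}(n)=O(\Phi)$. Let
$$\gamma_n=\frac{m_2}{m_1s_n}+\frac{(r+1)^2m_1-m_3}{6s_n^3}.$$

**Theorem 2.** *Assume Condition B. Then $h_n^2\asymp\Phi$ and $\gamma_n=O(\Phi^{-1/2})$. For any sequence $0\le x=o(\sqrt\Phi)$,*
$$\log\frac{P(\pm h_nR_n\ge x)}{P(Z\ge x)}=-\frac{h_n^2x^2}{2(n-h_n^2)}\pm\gamma_nx^3+o\left(1+\frac{x^3}{\sqrt\Phi}\right).\tag{3}$$

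In practice $h_n$ is unknown. As in [11], it can be estimated by
$$\hat h_n=\frac{\sqrt{r+1}\,N_{r+1,n}}{\sqrt{(r+1)N_{r+1,n}+(r+2)N_{r+2,n}}}.$$
We also consider $\tilde h_n=\hat h_n(1-\hat h_n^2/n)^{-1/2}$, which for $r=0$ corresponds to Esty's variance estimate [7]. Undefined values may be assigned arbitrarily.

**Corollary 2.** *Assume Condition B and let $0\le x=o(\Phi^{1/6})$. Then $P(\pm\tilde h_nR_n\ge x)\sim P(Z\ge x)$. If also $x=o(\sqrt{n/\Phi})$, then the same holds with $\hat h_n$ in place of $\tilde h_n$.*

The two theorems and their corollaries are proved in Section 5.

## 3 Discussion

Here we relate the conditions to one another and to earlier work. By Lemma 2 of [11], the main theorem of that paper assumes, among other things, that
$$g_n=O(n^{1-\beta}),\qquad j!\,g_n^2n^{-2}\Phi_j(n)\to c_j\quad(j=r+1,r+2)\tag{4}$$
for some positive sequence $g_n$ and constants $\beta>0$, $c_{r+1}>0$ and $c_{r+2}\ge0$.

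**Lemma 2.**

1. *Condition L′ implies Condition L.*
2. *Condition L′ holds if $\Phi/(\log n)^2\to\infty$.*
3. *Condition B implies $\Phi_{r+1}(n/2)=O(\Phi)$, $m_3=O(\Phi)$, and Condition L′.*
4. *If (4) holds, then $\Phi\to\infty$ and $m_2/m_1\to c_{r+2}/c_{r+1}$. In particular, Condition B holds.*

The proof is in Section 5. The norming sequence of [11], scaled to give unit variance, is asymptotic to $h_n$. Hence the main theorem of [11] follows from Theorem 2 with $x$ bounded. For $r=0$, Condition B is the Poissonized form of the consistency condition in Corollary 5.3 of [3].

**Remark 2.** For weak limits, the sample size can be made Poisson at a vanishing cost in total variation [2]. That error is additive, so it is of no use for small probabilities. The parameter $\eta$ accounts for the fixed sample size, and it produces the first term on the right of (3).

**Remark 3.** The proof at sample size $n$ uses Condition L or L′ at another sample size comparable to $n$. The conditions must therefore hold along the full sequence. We leave open whether Condition L can replace Condition L′ in parts 2 and 3 of Theorem 1.

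## 4 Regular Variation

Recall that $\mathcal P$ is regularly varying with index $\alpha$ if $\#\{k:p_k\ge x\}\sim x^{-\alpha}\ell(1/x)$ as $x\downarrow0$, where $\ell$ is slowly varying. For $\alpha=0$ we assume instead that
$$\sum_kp_k1_{[p_k\le x]}\sim x\ell_0(1/x),\qquad\ell_0\text{ slowly varying},\quad\ell_0(t)\to\infty.\tag{5}$$
Propositions 17–19 of [9] give the following asymptotics.

- If $0<\alpha<1$, then $\Phi_j(n)\sim\alpha\Gamma(j-\alpha)n^\alpha\ell(n)/j!$.
- If $\alpha=1$, then $\Phi_j(n)\sim n\ell(n)/(j(j-1))=o(\Phi_1(n))$ for $j\ge2$.
- Under (5), $\Phi_j(n)\sim\ell_0(n)/j$.

**Proposition 1.** *Assume that $\mathcal P$ is regularly varying with index $\alpha\in(0,1]$, or that $\alpha=0$ and (5) holds. Then all the results of Section 2 apply, with $w=r+1-\alpha$. Moreover,*
$$\frac{P(\pm h_nR_n\ge x)}{P(Z\ge x)}\to1$$
*for both signs, uniformly in $0\le x\le x_n$, if and only if*
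$$x_n=o\left(\min\left\{\Phi^{1/6},\sqrt{n/\Phi}\right\}\right).\tag{6}$$

*Proof.* The asymptotics above give $\Phi\to\infty$, $m_2/m_1\to w$ and $m_3/m_1\to w(w+1)$. Thus Condition B holds. Condition S is immediate for $\alpha>0$. Under (5), the letters with $x<p_k\le3x/2$ have total probability asymptotic to $x\ell_0(1/x)/2$, so their number tends to infinity.

Sufficiency of (6) follows from (3). For necessity, note that
$$s_n\gamma_n\to w+\frac{(r+1)^2-w(w+1)}{6(r+1+w)}>0 .$$
If (6) fails, then along a subsequence we may take $x\le x_n$ to be a fixed positive multiple of the minimum in (6). The remainder in (3) is then $o(1)$. For the lower tail, both main terms are negative and their sum is bounded away from zero. ∎

When $\Phi\asymp n^\alpha$, the range (6) is $o(n^{\alpha/6})$ for $\alpha\le3/4$ and $o(n^{(1-\alpha)/2})$ for $\alpha\ge3/4$. By Corollary 2, Esty's correction gives the range $o(n^{\alpha/6})$ in both cases.

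For some power laws, part 3 of Theorem 1 takes a simpler form.

**Proposition 2.** *Let $p_k=c_0k^{-1/\alpha}$ with $0<\alpha<1/2$, and put $\beta_n=\alpha\Gamma(r+1-\alpha)(c_0n)^\alpha/(r+1)!$. Fix a positive $z\neq1$, and let $\theta_z$ be the minimizer in Corollary 1. Then*
$$P_n(z)\sim\frac{e^{-\beta_nI(z)}}{|\theta_z|\sqrt{2\pi\beta_n\Lambda_z''(\theta_z)}}.$$

The proof is at the end of Section 5.

## 5 Proofs

We start with notation and five lemmas. Fix $b>1$. The positive constants $c$ and $C$ may change from line to line, and they depend only on $\mathcal P$, $r$ and $b$.

Let $Y_k$ be independent Poisson variables with means $\lambda_k$, and put
$$f_k(j)=(r+1)1_{[j=r+1]}-z\lambda_k1_{[j=r]},\quad\xi_k=f_k(Y_k),\quad S=\sum_k\xi_k,\quad M=\sum_kY_k .$$
Given $M=n$, the variable $S$ has the law of $n(T_{r,n}-z\pi_{r,n})$. A direct calculation gives
$$K(\theta,\eta)=\log\mathrm E\,e^{\theta S+\eta(M-n)}.$$
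Since $|S|\le M+zn$, this is finite and smooth. It is strictly convex because $(S,M)$ is not supported on a line.

Let $Q$ be the measure with density $e^{\theta S+\eta(M-n)-K(\theta,\eta)}$. Under $Q$ the $Y_k$ are independent, and
$$Q(Y_k=j)=\frac{q_j(\mu_k)e^{\theta f_k(j)}}{D_k},\qquad\mu_k=e^\eta\lambda_k,\quad D_k=D(\lambda_k;\theta,\eta).\tag{7}$$

Call $(z,\theta,\eta)$ *admissible* if $z\in[1/b,b]$, $|\eta|\le1/50$, and $(r+1)\theta$ is within $1/(50b)$ of the interval with endpoints $0$ and $\log z$. Since $z\log(1/z)\le1/e$, admissible parameters satisfy
$$\min\{e^\eta,\ e^\eta+\theta z\}\ge e^{-1/50}-e^{-1}-1/50>0.59.\tag{8}$$

**Lemma 3.** *The following hold uniformly in $k$, $n$ and admissible parameters.*

a) *$|D_k-1|\le C\lambda_k^{r+1}e^{-0.59\lambda_k}$ and $D_k\asymp1$.*

b) *$Q(Y_k=0)\ge c$ if $\lambda_k\le1$, and $Q(Y_k\ge r+2)\ge c$ if $\lambda_k>1$.*

c) *Both $|\mathrm E_QY_k-\mu_k|$ and the total variation distance from the $Q$-law of $Y_k$ to the Poisson law with mean $\mu_k$ are at most $C\lambda_ke^{-\lambda_k/2}$. Also, $\mathrm{Var}_Q(Y_k)\le C\lambda_k$.*

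d) *$\mathrm{Var}_Q(\xi_k)\asymp\mathrm E_Q\xi_k^2\le C\lambda_ke^{-\lambda_k/2}$.*

*Proof.* Put $e_j=(e^{\theta f_k(j)}-1)q_j(\mu_k)$, so that $D_k=1+e_r+e_{r+1}$. By (8) and the inequality $|e^x-1|\le|x|\max\{1,e^x\}$,
$$|e_r|+|e_{r+1}|\le C\lambda_k^{r+1}e^{-0.59\lambda_k}.$$
If $\lambda_k\le1$, then $\theta f_k$ is bounded, so $D_k\ge c$. If $\lambda_k>1$, then $D_k\ge\sum_{j\ge r+2}q_j(\mu_k)\ge c$. This proves a), and b) follows from (7).

If a function $g$ has mean $\bar g$ under the Poisson law with mean $\mu_k$, then
$$\mathrm E_Qg(Y_k)-\bar g=D_k^{-1}\sum_{j=r}^{r+1}e_j\,(g(j)-\bar g).$$
Applying this to indicators, to $g(j)=j$ and to $g(j)=(j-\mu_k)^2$ gives c).

The upper bound in d) follows from (7) and (8). By the Cauchy–Schwarz inequality, $\mathrm{Var}_Q(\xi_k)\ge Q(\xi_k=0)\mathrm E_Q\xi_k^2$. With b), this gives the lower bound unless $r=0$ and $\lambda_k\le1$. In that case $\mathrm{Var}_Q(\xi_k)\ge Q(Y_k=0)Q(Y_k=1)\ge c\lambda_k$, which suffices. ∎

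**Lemma 4.** *There is a sequence $\epsilon_n\to0$ such that, for large $n$ and all $z\in[1/b,b]$, the function $K$ has a unique minimizer. It is admissible, $\hat\theta$ has the sign of $z-1$, and*
$$|\hat\eta|\le\epsilon_n,\qquad(r+1)|\hat\theta|\le|\log z|+2\epsilon_n .$$

*Proof.* By Lemma 3c) and dominated convergence, uniformly over admissible parameters,
$$n^{-1}\partial_\eta K=n^{-1}\mathrm E_QM-1=e^\eta-1+O\Big(\sum_kp_ke^{-np_k/2}\Big)=e^\eta-1+o(1).$$
Hence $\partial_\eta K$ vanishes at a unique point $\eta(\theta)$, and $|\eta(\theta)|\le\epsilon_n$ for some positive $\epsilon_n\to0$. By the implicit function theorem, $\eta(\theta)$ is smooth. Next,
$$\partial_\theta K=\mathrm E_QS=\sum_k\frac{\lambda_kq_r(\mu_k)}{D_k}\left(e^{\eta+(r+1)\theta}-ze^{-\theta z\lambda_k}\right).\tag{9}$$
Take $\eta=\eta(\theta)$. Every term is positive when $(r+1)\theta=\max\{0,\log z\}+2\epsilon_n$. Every term is negative when $(r+1)\theta=\min\{0,\log z\}-2\epsilon_n$. So $K$ has a critical point in between, and by strict convexity it is the unique minimizer. The convex function $K(\theta,\eta(\theta))$ has derivative $(1-z)m_1$ at zero, which gives the sign of $\hat\theta$. ∎

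In the next two lemmas, $z=z_n$ is any sequence in $[1/b,b]$ and $Q$ is the tilt at the minimizer. Thus $\mathrm E_QS=0$, $\mathrm E_QM=n$ and $\mathrm{Var}_Q(S)=\sigma^2$. Put
$$\psi(u)=\mathrm E_Q[e^{iuS}\mid M=n].$$

**Lemma 5.** *Under Condition L, $Q(M=n)\sim P(M=n)$ and $\psi(t/\sigma)\to e^{-t^2/2}$ for every real $t$.*

*Proof.* Let $n'=\lceil n(e^{\hat\eta}+\hat\theta z)\rceil$. By (8), $n'\asymp n$. By (7),
$$Q(Y_k=r)\asymp q_r(n'p_k)\quad\text{uniformly in }k.\tag{10}$$
Put $V=\sum_kQ(Y_k=r+1)$. The equation $\mathrm E_QS=0$ gives
$$(r+1)V=z\sum_k\lambda_kQ(Y_k=r)\asymp\Phi_{r+1}(n').\tag{11}$$
By Lemma 3d), it follows that
$$\sigma^2\asymp V+\sum_k\lambda_k^2Q(Y_k=r)\asymp s_{n'}^2\to\infty.\tag{12}$$
Once $\epsilon\sigma>r+1$, Condition L at sample size $n'$ gives
$$\sum_k\mathrm E_Q[\xi_k^2;|\xi_k|>\epsilon\sigma]\le C\sum_k(n'p_k)^2q_r(n'p_k)1_{[n'p_k>c\epsilon s_{n'}]}=o(\sigma^2).$$
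The means $\mathrm E_Q\xi_k$ are uniformly bounded, so the centered variables also satisfy Lindeberg's condition. Therefore $S/\sigma\xrightarrow{d}N(0,1)$ under $Q$.

Fix $J$. By Lemma 3c) and $\hat\eta\to0$, the sum $n^{-1/2}\sum_{k\le J}(Y_k-\mathrm E_QY_k)$ converges in law to $N(0,\sum_{k\le J}p_k)$. It is independent of $\sum_{k>J}\xi_k$, which equals $S$ with probability tending to one. The rest of $(M-n)/\sqrt n$ is centered and has variance at most $C\sum_{k>J}p_k$. Letting $J\to\infty$ shows that $(S/\sigma,(M-n)/\sqrt n)$ converges to a pair of independent standard normal variables.

Let $\phi(u,v)=\mathrm E_Qe^{iuS+iv(M-n)}$ and $\phi_k(u,v)=\mathrm E_Qe^{iu\xi_k+ivY_k}$. Since $\lambda_1=np_1$, Lemma 3c) gives a constant $c_*>0$ such that
$$|\phi(u,v)|\le|\phi_1(u,v)|\le e^{-c_*nv^2}+Ce^{-cn},\qquad|v|\le\pi.\tag{13}$$
By Fourier inversion,
$$Q(M=n)\psi(u)=\frac1{2\pi}\int_{-\pi}^\pi\phi(u,v)\,\mathrm dv.\tag{14}$$
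Rescale $v$ by $\sqrt n$ and use (13) and dominated convergence. This yields $\sqrt{2\pi n}\,Q(M=n)\psi(t/\sigma)\to e^{-t^2/2}$. The case $t=0$ and Stirling's formula complete the proof. ∎

**Lemma 6.** *Assume Condition L′, and let $\delta=1/(r+1+b)$. Then, for $U=\delta$,*
$$\int_{|t|\le U\sigma}\big|\psi(t/\sigma)-e^{-t^2/2}\big|\,\mathrm dt\to0.\tag{15}$$
*If Condition S also holds, then (15) holds for every fixed $U>0$.*

*Proof.* Let $Y_k'$ be an independent copy of $Y_k$ under $Q$. Put $\Delta_k=f_k(Y_k)-f_k(Y_k')$ and
$$W(u)=\sum_{k\ge2}\mathrm E_Q[1-\cos(u\Delta_k)].$$

*Step 1: bounding $\psi$ by $W$.* The inequality $1-\cos(x+y)\ge\frac12(1-\cos x)-(1-\cos y)$ gives
$$1-|\phi_k(u,v)|^2\ge\tfrac12\mathrm E_Q[1-\cos(u\Delta_k)]-v^2\mathrm{Var}_Q(Y_k).$$
Hence $\prod_{k\ge2}|\phi_k|\le\exp(-W(u)/4+Cnv^2)$. The product is at most one, so it is also bounded by any power in $(0,1)$ of the right side. Choose the power so that the coefficient of $nv^2$ is at most $c_*/2$. Then (13), (14) and Lemma 5 give a constant $a_0>0$ with
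$$|\psi(u)|\le Ce^{-a_0W(u)}+Ce^{-cn}\quad\text{for all }u.\tag{16}$$
By Lemma 3d), $\sigma^2\le Cn$, so the last term is negligible in (15).

*Step 2: lower bounds for $W$.* By (11), $V\to\infty$. By Lemma 3b), $Q(1\le\Delta_k\le1/\delta)\ge c\,Q(Y_k=r+1)$. Thus
$$W(u)\ge cVu^2,\qquad|u|\le\delta.\tag{17}$$
By (10)–(12) and Condition L′ at sample size $n'$, there is a sequence $1\le\kappa_n=o(\sqrt V)$ such that
$$\sum_{\lambda_k>\kappa_n}\lambda_k^2Q(Y_k=r)=o(\sigma^2).$$
By (11), the same sum over $\lambda_k\le1$ is $O(V)$. For $1<\lambda_k\le\kappa_n$, Lemma 3b) gives $Q(\Delta_k=-z\lambda_k)\ge c\,Q(Y_k=r)$. The omitted letter $k=1$ contributes $O(1)$ to these sums. Combining these facts with (12) and (17), we get
$$W(u)\ge c\sigma^2u^2,\qquad|u|\le u_n:=\delta/\kappa_n.\tag{18}$$
Note that $Vu_n^2\to\infty$.

*Step 3: integration.* We use an argument of Wiener on positive definite functions. For $a>0$, the function $e^{-aW}$ is nonnegative and is the characteristic function of a compound Poisson law. The triangle $\Upsilon(u)=(1-|u|/d)_+$ has a nonnegative Fourier transform. Hence $\int\Upsilon(u-u_0)e^{-aW(u)}\mathrm du$ is largest at $u_0=0$. For every interval $A$ of length $d$, this gives
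$$\int_Ae^{-aW}\le2\int_{-d}^de^{-aW}.\tag{19}$$
Cover $\{u_n\le|u|\le\delta\}$ by intervals of length $u_n$, and write $e^{-aW}=e^{-aW/2}e^{-aW/2}$. Bound one factor by (17), and integrate the other using (18) and (19). For each fixed $a>0$,
$$\sigma\int_{u_n\le|u|\le\delta}e^{-aW}\le Ca^{-1/2}\sum_{j\ge1}e^{-caVu_n^2j^2}\to0.\tag{20}$$
On $|t|\le u_n\sigma$ we use Lemma 5, (16), (18) and dominated convergence. Together with (20), this proves (15) for $U=\delta$.

*Step 4: larger $U$.* Assume Condition S and fix $U>\delta$. By (18)–(20), $\sigma\int_{-U}^Ue^{-a_0W/2}=O(1)$. It therefore suffices to show that $W\to\infty$ uniformly on $\delta\le|u|\le U$.

Consider the letters with $1/(2bU)\le\lambda_k<1/(bU)$. For each of them, the event $\{Y_k=r,\ Y_k'=r+2\}$ has probability bounded away from zero. On this event $\delta/(2b^2U)\le|u\Delta_k|\le1$. Each such letter thus contributes to $W(u)$ an amount bounded away from zero. By Condition S, their number tends to infinity. ∎

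The last lemma is due to Graham and Vaaler [12]; see also Section III.5 of [14]. We write $\hat F(t)=\int e^{-itx}F(x)\,\mathrm dx$.

**Lemma 7.** *For every $d>0$ there are continuous integrable functions $F_\pm$, with $\hat F_\pm=0$ outside $[-2\pi/d,2\pi/d]$, such that*
$$F_-(x)\le e^{-x}1_{[x>0]}\le e^{-x}1_{[x\ge0]}\le F_+(x),\qquad\int F_-=\frac d{e^d-1},\quad\int F_+=\frac d{1-e^{-d}}.$$

*Proof of Lemma 2.* Part 1 holds because $s_n^2\ge\Phi$. In part 2, eventually $\epsilon\sqrt\Phi\ge4\log n$. At most $n$ letters have $\lambda_k>4\log n$, and each satisfies $\lambda_k^2q_r(\lambda_k)\le Ce^{-\lambda_k/2}\le Cn^{-2}$.

For part 3, let $\chi(t)=\sum_kp_k^{r+1}e^{-tp_k}=(r+1)!\,t^{-r-1}\Phi_{r+1}(t)$. This function is log-convex, so
$$-\frac{\chi'(t)}{\chi(t)}=\frac{(r+2)\Phi_{r+2}(t)}{t\,\Phi_{r+1}(t)}\tag{21}$$
is nonincreasing. By Condition B, it is $O(1/t)$ along the integers, and hence along the reals. Integrating gives $\chi(n/2)=O(\chi(n))$. Therefore $m_3\le C\Phi_{r+1}(n/2)=O(\Phi)$. The sum in Condition L′ is at most $m_3/(\epsilon\sqrt\Phi)=o(s_n^2)$.

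Finally, (4) gives $\liminf n^{-2\beta}\Phi>0$ and $m_2/m_1=(r+2)\Phi_{r+2}(n)/\Phi\to c_{r+2}/c_{r+1}$. ∎

*Proof of Theorem 1.* It suffices to treat an arbitrary sequence $z_n\in[1/b,b]$ and to argue along subsequences. We consider the upper tail, where $\hat\theta\ge0$. For the lower tail, replace $(S,\hat\theta)$ by $(-S,-\hat\theta)$. We may assume that $\tau=\hat\theta\sigma$ converges in $[0,\infty]$.

Write $\mathrm E^*$ for expectation under $Q$ given $M=n$. Changing measure and using Lemma 5 gives
$$P_n(z_n)=(1+o(1))\,e^{-H_n}\,\mathrm E^*[e^{-\hat\theta S};S\ge0],\tag{22}$$
$$1=(1+o(1))\,e^{-H_n}\,\mathrm E^*[e^{-\hat\theta S}].\tag{23}$$
Every estimate below also holds with $S>0$ in place of $S\ge0$.

Suppose that $\tau\to\tau_0<\infty$. By Lemma 5, the expectation in (22) tends to $\Psi(\tau_0)$. Thus $P_n\sim P_n^*\asymp e^{-H_n}$. Since $P_n^*\le1/2$, all the claims follow in this case.

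Now suppose that $\tau\to\infty$. For each fixed $x>0$, Lemma 5 and (23) give
$$e^{H_n}\ge(1+o(1))\,e^{x\tau}P(Z\le-x).$$
Hence $H_n/\tau\to\infty$. The expectation in (22) is at most one. Restricting it to $0<S\le\sigma$ shows that it is at least $ce^{-\tau}$. Therefore $\log P_n\sim-H_n\sim\log P_n^*$, which proves part 1.

For the other parts, let $F$ be either function in Lemma 7. Suppose that (15) holds for some $U$ such that $2\pi\hat\theta/d\le U$ eventually. Fourier inversion gives
$$\tau\,\mathrm E^*F(\hat\theta S)=\frac1{2\pi}\int_{|t|\le U\sigma}\hat F(t/\tau)\,\psi(t/\sigma)\,\mathrm dt\to\frac1{\sqrt{2\pi}}\int F .$$
Since $\Psi(\tau)\sim(\tau\sqrt{2\pi})^{-1}$, it follows from (22) that
$$\frac d{e^d-1}\le\liminf\frac{P_n}{P_n^*}\le\limsup\frac{P_n}{P_n^*}\le\frac d{1-e^{-d}}.$$
Under Condition L′ we may take $U=\delta$ and $d$ a large constant, because $\hat\theta$ is bounded. If $z_n\to1$, then $\hat\theta\to0$ by Lemma 4, so every $d>0$ is allowed. Under Condition S every $U$ is allowed, and hence again every $d$. Letting $d\downarrow0$ in the last two cases completes the proof. ∎

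*Proof of Corollary 1.* Let $\omega_n$ be the probability measure that puts mass $q_{r+1}(\lambda_k)/\Phi$ at $\lambda_k$ for each $k$. By the monotonicity of (21), $-t\chi'(t)/\chi(t)\to w$. Hence, for every $a<1$,
$$\int e^{a\lambda}\,\omega_n(\mathrm d\lambda)=\frac{\chi((1-a)n)}{\chi(n)}\to(1-a)^{-w}.$$
So $\omega_n$ converges weakly to the gamma law with shape $w$, or to the point mass at zero if $w=0$. Moreover, $e^{\lambda/2}$ is uniformly integrable.

The function $\log D(\lambda;\theta,\eta)/q_{r+1}(\lambda)$ extends to a jointly continuous function of $\lambda\ge0$ and admissible $(\theta,\eta)$. By Lemma 3a), its absolute value is at most $Ce^{\lambda/2}$. Therefore, for admissible $\theta_n\to\theta$ and $\eta_n\to0$,
$$\Phi^{-1}\sum_k\log D(\lambda_k;\theta_n,\eta_n)\to\Lambda_z(\theta).\tag{24}$$
For $w=0$ the limit is $\Lambda_z(\theta)=e^{(r+1)\theta}-1-(r+1)\theta z$. Its minimum is $z-1-z\log z$, attained at $\theta=(\log z)/(r+1)$.

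For every $\theta$ we have
$$\sum_k\log D(\lambda_k;\hat\theta,\hat\eta)\le-H_n(z)\le\sum_k\log D(\lambda_k;\theta,0).$$
With Lemma 4 and (24), this gives $H_n(z)/\Phi\to I(z)$. It also shows that every limit point of $\hat\theta$ minimizes $\Lambda_z$. Since $\Lambda_z(0)=0$ and $\Lambda_z'(0)=(r+1)(1-z)$, we have $I(z)>0$. Lemma 2 and part 1 of Theorem 1 now give the result. ∎

*Proof of Theorem 2.* The orders of $h_n$ and $\gamma_n$ follow from Lemma 2. Put $z=1+\zeta$, where $\zeta=\pm x/h_n\to0$, and let
$$G(\theta,\eta,\zeta)=\sum_k\log D(\lambda_k;\theta,\eta).$$
On a small fixed complex polydisc about the origin, $|D-1|\le C|\theta|\lambda^{r+1}e^{-\lambda/2}\le1/2$. So $G$ is analytic there, and $|G|\le C\Phi_{r+1}(n/2)=O(\Phi)$. By Cauchy's estimates, each partial derivative of $G$ is $O(\Phi)$ near the origin. Also, $G=0$ when $\theta=0$.

Let $\rho=|\theta|+|\eta|+|\zeta|$. Computing the first three cumulants of $\xi_k$, and using (9) for the coefficient of $\theta\eta$, we obtain
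$$K=K_2+m_2\zeta\theta^2+\frac{(r+1)^2m_1-m_3}{6}\theta^3+O\big(\Phi\rho^4+\Phi|\eta|\rho^2+n|\eta|^3\big),\tag{25}$$
where
$$K_2=\tfrac12n\eta^2+m_1\theta\eta+\tfrac12s_n^2\theta^2-m_1\zeta\theta .$$

By Lemma 4, $\hat\theta$ and $\hat\eta$ tend to zero. The equation $\partial_\eta K=0$ gives $n(e^{\hat\eta}-1)=O(\Phi|\hat\theta|)$. The equation $\partial_\theta K=0$ gives $s_n^2\hat\theta+m_1(\hat\eta-\zeta)=O(\Phi\rho^2)$. Since $\Phi=o(n)$, the minimizer of $K$ satisfies
$$\theta=(1+o(1))\,m_1\zeta/s_n^2,\qquad\eta=O(|\zeta|\Phi/n).\tag{26}$$
The minimizer of $K_2$ also satisfies (26). At any such point, (25) reads $K=K_2\pm\gamma_nx^3+o(x^3/\sqrt\Phi)$. Evaluating at the two minimizers bounds $\min K$ from both sides, and so
$$-H_n(z)=\min K_2\pm\gamma_nx^3+o(x^3/\sqrt\Phi),\qquad\min K_2=-\frac{x^2}{2(1-h_n^2/n)}.$$
Finally, $\sigma\sim s_n$, so $|\hat\theta|\sigma=(1+o(1))x$ and $\Psi(|\hat\theta|\sigma)\sim\Psi(x)$. Part 2 of Theorem 1 gives (3). ∎

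*Proof of Corollary 2.* By (3), both claims hold if $\hat h_n$ is replaced by $h_n$ and $\tilde h_n$ by $h_n(1-h_n^2/n)^{-1/2}$. It remains to control the estimation error.

Choose $t$ with $t/(1+x)\to\infty$ and $t(1+x)^2=o(\sqrt\Phi)$. If an event $A$ depends only on $(Y_k)_{k\ge2}$, then
$$P(A\mid M=n)\le P(A)\,\frac{\max_jP(Y_1=j)}{P(M=n)}\le CP(A).$$
The first letter changes $N_{j,n}$ by at most one. Bernstein's inequality for independent indicators therefore gives, for $j=r+1,r+2$,
$$P\big(|N_{j,n}-\Phi_j(n)|>t\sqrt\Phi\big)\le Ce^{-ct^2}=o\big(P(Z\ge x)\big).$$
Outside these two events, each estimated norming equals its deterministic counterpart times $1+O(t/\sqrt\Phi)$. Multiplying $x$ by such a factor changes $P(Z\ge x)$ by a factor $1+o(1)$. ∎

*Proof of Proposition 2.* The function $\Lambda_z$ is strictly convex. The sign argument applied to (9), with $\eta=0$, shows that $\theta_z$ minimizes it over all admissible $\theta$. The proof of Corollary 1 gives $\hat\theta\to\theta_z\ne0$. The argument for (24), applied to $\partial_\theta^2\log D$, gives $\sigma^2\sim\beta_n\Lambda_z''(\theta_z)$. By part 3 of Theorem 1, it remains to show that $H_n(z)=\beta_nI(z)+o(1)$.

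Put $\nu=(c_0n)^\alpha$ and $F(x)=\log D(x^{-1/\alpha};\theta,0)$, with $F(0)=0$. For $i\le2$ and admissible parameters, $|\lambda^i\partial_\lambda^i\log D|\le C\lambda^{r+1}e^{-\lambda/2}$. Hence $\int_0^\infty|F''|\le C$, and the trapezoidal rule gives
$$K(\theta,0)=\sum_{k\ge1}F(k/\nu)=\nu\int_0^\infty F+O(1/\nu)=\beta_n\Lambda_z(\theta)+o(1),$$
uniformly in admissible $\theta$. We also have $|\partial_\eta\log D|\le C\lambda^{r+1}e^{-\lambda/2}$. Therefore
$$K(\theta_z,0)\ge K(\hat\theta,\hat\eta)\ge K(\hat\theta,0)+cn\hat\eta^2-C\nu|\hat\eta|\ge\beta_n\Lambda_z(\theta_z)-C\nu^2/n+o(1).$$
Since $\alpha<1/2$, we have $\nu^2/n\to0$, and the result follows. ∎
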